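# Recurrent neural networks with VC dimension beyond $wk\log w$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koiran and Sontag showed that recurrent networks with $w$ weights, reading sequences of length $k$, can have VC dimension $\Omega(wk)$. For sigmoidal and piecewise-polynomial activations, later bit-extraction techniques supply a further factor $\log w$. We go beyond that order, and we determine the exact leading constant for polynomial activations. For large $w$ and every $k\ge(\log w)^2$, the largest VC dimension behaves as follows.

- For the standard sigmoid, it is $\Omega\big(wk\log w\,(\log\log w)^{1/2}/(\log\log\log w)^{1/2}\big)$.
- For every piecewise polynomial with two distinct pieces, at least one of them nonlinear, it is $\Omega\big(wk\log w\,(\log\log w)^{1/2}/(\log\log\log w)^{3/2}\big)$.
- For every polynomial of degree $d\ge2$, it is $(1+o(1))\,wk\log_2 d$.

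The first two bounds hold already for binary inputs. They narrow the gaps left by Koiran and Sontag, but do not close them.

## 1. Introduction

A recurrent net applies the same $w$ weights at each of $k$ time steps. Its VC dimension, which governs the sample size needed for distribution-free learning, can nevertheless grow with $k$. Koiran and Sontag [11] proved that the largest value is $\Theta(wk)$ for a nonlinear polynomial activation. They placed it between $\Omega(wk)$ and $O(w^2k)$ for piecewise polynomials, and between $\Omega(wk)$ and $O(w^4k^2)$ for the standard sigmoid, drawing on [6, 8] for the upper bounds. They left both gaps as open problems. Other iterated models have been studied recently in [4, 14].

Lower bounds of this kind store the labels in the digits of about $w$ real weights, select one weight, and spend the available time decoding it. The result is $wk$ times the number of bits decoded per step. In [11], and in the feedforward construction of [3], this rate is constant. Bartlett, Harvey, Liaw and Mehrabian [2] made it logarithmic by performing many comparisons in parallel. Their decoder can be run in a loop, which gives the order $wk\log w$. This is the best rate we know of in the literature.

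It is also a natural barrier, since comparing a number with $w$ thresholds has only $w+1$ outcomes. For piecewise-linear activations and $k$ polynomial in $w$ it cannot be passed: the counting argument of [2, 3] allows shared weights and gives $O(wk\log(wk))$.

To see how multiplication helps, consider
$$\sum_{a=0}^{2^n-1}\pm X^aY^{a^2}.$$
If $Y$ is small and $X$ is close to $Y^{-2a}$ on a logarithmic scale, the term of index $a$ decides the sign of the sum. With suitable signs, $n$ such sums reveal all $n$ bits of $a$ at once. There are two obstacles to using this in a recurrent net.

The first is that the sum has $2^n$ terms. Here we rely on the work of Frijio [5], who disproved the $\tau$-conjecture for Newton polygons [9] by writing such a polynomial as a sum of products of sparse polynomials, of total size $2^{o(n)}$.

The second is that a fixed net must repeat the decoding for an arbitrarily long time. The usual rescaling after each block would raise $X$ to a power of about $2^n$, and the time needed for this would cancel the gain. We leave $X$ unscaled and replace $Y$ by $Y^\beta$ instead, with $\beta$ of order $2^{-n}$. For a suitable algebraic number $\beta$, this whole sequence of roots can be generated with $O(n)$ parallel multiplications per step.

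## 2. Precise definitions

All logarithms are to base 2. We write $H(x)=1$ for $x>0$ and $H(x)=0$ otherwise.

### 2.1. Architectures

A *recurrent net* with activation $\sigma:\mathbb R\to\mathbb R$ and scalar input $u$ is a system
$$x(t+1)=\sigma\big(Ax(t)+Bu(t)+b\big),\qquad x(0)=x^0,\qquad y(t)=Cx(t)+e,$$
where $\sigma$ acts on each coordinate, or *unit*. A *$\sigma$-architecture* specifies which entries of $A,B,C,b,e,x^0$ may be nonzero. These entries are its *weights*, and they range over $\mathbb R$.

This is the model of [11], with the offsets described in Remark 1 of that paper. One may insist that $C$ select a single unit. In our constructions it then suffices to append a unit working on an interval where $\sigma$ is strictly monotone, at the cost of one step and $O(1)$ weights.

### 2.2. VC dimension

A net assigns the label $H(y(k))$ to the sequence $u(0),\dots,u(k-1)$. An architecture *shatters* a set of sequences if every labeling of the set is realized by some choice of weights. We denote by $V_\sigma(w,k)$ the largest size of a set of sequences of length $k$ shattered by a $\sigma$-architecture with at most $w$ weights.

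We call $\sigma$ *curved* if it is $C^2$ with $\sigma''\ne0$ on some open interval. We say that $\sigma$ *has a jump* if, for some $j\ge0$, the derivative $\sigma^{(j)}$ has distinct finite limits either on the two sides of a real point, or at $-\infty$ and $+\infty$. When $j\geq 1$, we require $\sigma$ to be $C^j$ on the corresponding one-sided open neighborhoods.

### 2.3. Statements of main results

Constants may depend on $\sigma$, but not on $w$ or $k$.

**Theorem 1.** *Let $\sigma$ be curved and have a jump. There is $c>0$ such that, for all sufficiently large $w$ and all $k\ge(\log w)^2$,*
$$V_\sigma(w,k)\ge c\,wk\log w\,\frac{(\log\log w)^{1/2}}{(\log\log\log w)^{3/2}}.$$
*The shattered sequences can be taken in $\{0,1\}^k$.*

This applies to every piecewise polynomial that agrees with distinct polynomials on two open intervals, at least one of them of degree two or more. An example is $\max(x,0)^2$. In particular, the lower bound $\Omega(wk)$ of [11] is not tight for any such activation, even after multiplication by $\log w$.

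**Theorem 2.** *Suppose that $\sigma$ has a jump, and that on some open interval it is $C^\infty$ and not a polynomial. Then Theorem 1 holds with the bound*
$$V_\sigma(w,k)\ge c\,wk\log w\left(\frac{\log\log w}{\log\log\log w}\right)^{1/2}.$$

This covers the standard sigmoid and $\tanh$, which have a jump with $j=0$, and softplus and GELU, which have one with $j=1$.

For polynomials the order $wk$ found in [11] is correct, and we sharpen it to an asymptotic formula.

**Theorem 3.** *Let $\sigma$ be a polynomial of degree $d\ge2$. As $w\to\infty$ and $k/\log w\to\infty$,*
$$V_\sigma(w,k)=(1+o(1))\,wk\log d.$$

Theorems 1 and 2 are proved in Section 3, and Theorem 3 in Section 4.

## 3. Sigmoidal and piecewise-polynomial networks

### 3.1. Sparse products

Let $a^{[j]}$ be the bit of weight $2^j$ of an integer $a$. Put
$$G_j(X,Y)=\sum_{a=0}^{2^n-1}\big(2a^{[j]}-1\big)X^aY^{a^2}\quad(0\le j<n),\qquad \psi(n)=n\sqrt{\frac{\log\log n}{\log n}}.$$

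The construction in this subsection is Frijio's [5], and that paper discusses its antecedents. We insert the signs needed here and stop the recursion earlier, which lowers the exponent $n/(\log n)^{1/4}$ of [5] to $\psi(n)$. Since this variant is not stated there, we give a full proof.

Let $P(e)$ be the number of partitions of $e$, with $P(0)=1$. This function is nondecreasing, and
$$P(e)\le2^{4\sqrt e},\qquad P\big((\lambda+1)^2\big)\ge2^\lambda. \tag{1}$$
The first bound follows from $P(e)\le\exp(\pi\sqrt{2e/3})$ [1, Theorem 14.5]. For the second, pad each subset of $\{2,\dots,\lambda+1\}$ with ones.

**Lemma 1** ([5, Lemma 3.1]). *Let $\alpha,\alpha'$ range over a set of size at most $P(e_0)$, and $\gamma,\gamma'$ over a set of size at most $P(e_1)$. Put $L=e_0+e_1$. Then*
$$\mathbf 1_{\alpha=\alpha'}\mathbf 1_{\gamma=\gamma'}=\sum_{s=0}^{2L}F_s(\alpha,\gamma,\alpha',\gamma'),$$
*where the real-valued function $F_s$ has*

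1. *rank at most $(s+1)^2P(s)$ as a matrix with rows $(\alpha,\gamma)$ and columns $(\alpha',\gamma')$;*
2. *rank at most $(2L-s+1)^2P(2L-s)$ as a matrix with rows $(\alpha,\gamma')$ and columns $(\alpha',\gamma)$.*

**Proof.** For $i,j\ge1$, let $B_{ij}(z)$ be the coefficient of $x^{j-1}$ in
$$i(1-z)(1-x)^{i-1}(1-zx)^{-i-1}.$$
It is a polynomial of degree at most $j$, and $B_{ij}(1)=0$. Using $\sum_{i\geq1} iv^{i-1}=(1-v)^{-2}$ and
$$(1-zx)(1-zy)-z(1-x)(1-y)=(1-z)(1-zxy),$$
we obtain the identity of formal series
$$(1-z)^2\sum_{i\ge1}\frac{iz^i\big((1-x)(1-y)\big)^{i-1}}{\big((1-zx)(1-zy)\big)^{i+1}}=\frac{z}{(1-zxy)^2}.$$
Comparing coefficients gives
$$\sum_{i\ge1}\frac{z^i}{i}B_{ij}(z)B_{ij'}(z)=jz^j\,\mathbf 1_{j=j'}. \tag{2}$$

Take four families of indeterminates $a_i,a_i',c_i,c_i'$, giving weight $i$ to those of index $i$. Set
$$Q=\sum_i iz^i(a_ia_i'+c_ic_i')+\sum_{i,j}z^iB_{ij}(z)(a_ic_j'+a_i'c_j)+Q_1(a,c)+Q_1(a',c'),$$
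where $Q_1(a,c)=\sum_{i,j}z^jB_{ij}(1/z)\,a_ic_j$. One family has $P(e)$ monomials of weight $e$. We may therefore regard $\alpha,\alpha'$ as exponent vectors of weight $e_0$, and $\gamma,\gamma'$ as exponent vectors of weight $e_1$. Let $W(\alpha,\gamma,\alpha',\gamma';z)$ be the coefficient of $a^\alpha c^\gamma (a')^{\alpha'}(c')^{\gamma'}$ in $\exp Q$.

In $Q$, the coefficient of a monomial of weight $v$ is a polynomial $f(z)$ of degree at most $v$. Replacing every such coefficient by $z^vf(1/z)$ has the effect of exchanging $c$ and $c'$. Hence $W$ has degree at most $2L$, and
$$W(\alpha,\gamma',\alpha',\gamma;z)=z^{2L}\,W(\alpha,\gamma,\alpha',\gamma';1/z). \tag{3}$$
At $z=1$ only the first sum in $Q$ survives, so $W$ takes the value $\kappa(\alpha)\kappa(\gamma)\mathbf 1_{\alpha=\alpha'}\mathbf 1_{\gamma=\gamma'}$, where $\kappa(\alpha)=\prod_i i^{\alpha_i}/\alpha_i!$. Define $F_s$ as the coefficient of $z^s$ in $W$, divided by $\kappa(\alpha)\kappa(\gamma)$. These functions have the required sum, and the division changes neither rank.

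Put $f_i(a,c)=ia_i+\sum_jB_{ij}(z)c_j$. By (2),
$$Q=Q_1(a,c)+Q_1(a',c')+\sum_i\frac{z^i}{i}f_i(a,c)f_i(a',c').$$
Exponentiating gives
$$W=\sum_\pi z^{|\pi|}\,U_\pi(\alpha,\gamma;z)\,U'_\pi(\alpha',\gamma';z),$$
where $\pi$ runs over all partitions, $|\pi|$ is the sum of its parts, and $U_\pi,U'_\pi$ are polynomials in $z$. At most $(s+1)P(s)$ partitions contribute to the coefficient of $z^s$, and each contributes at most $s+1$ matrices of rank one. This proves the first rank bound. The second follows from (3). □

We apply the lemma to *diagrams*. A diagram has $K$ vertices and an even number $\nu$ of edges for each ordered pair of vertices, loops included. It thus has $M=\nu K^2$ edges. Each edge has an integer *level* $e\geq0$ and an index set of size at most $P(e)$.

Each vertex has an array, addressed by one index for each edge end at that vertex. Its entries are linear combinations of monomials $X^\alpha Y^\gamma$, with $\alpha$ a nonnegative integer and $\gamma$ rational. The *value* of the diagram is the sum, over all assignments of an index to each edge, of the product of the $K$ addressed entries.

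Let $\tau_v$ be the least nonnegative real number such that all entries at $v$ have at most $2^{\tau_v}$ monomials. The *bulk* of the diagram is $(K\sum_v\tau_v^2)^{1/2}$. By (1) and the Cauchy–Schwarz inequality,
$$m\text{ indices of total level at most }E\text{ have at most }2^{4\sqrt{mE}}\text{ joint values.} \tag{4}$$

**Lemma 2.** *Consider a diagram with $q^2$ vertices, where $q$ is even, with $M$ edges, total level at most $E$, and bulk $\tau$. Its value is a sum of at most $(2E+1)^{2M}$ values of diagrams with $q$ vertices, $M/2$ edges, total level at most $E$, and bulk at most $\tau+8\sqrt{ME}$.*

*In each new diagram, the vertices are disjoint blocks of old vertices. Every monomial at a block is a product of one monomial from each of its members.*

**Proof.** Arrange the vertices in a $q\times q$ grid, and split each bundle of $\nu$ parallel edges into two halves. Pair the edges $(i,j)\to(i',j')$ of a first half with the edges $(i,j')\to(i',j)$ of the corresponding second half. Every edge then lies in exactly one pair.

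In each pair, give separate indices $\alpha,\alpha'$ to the tail and head of the first edge, and $\gamma,\gamma'$ to those of the second. Insert the factor $\mathbf 1_{\alpha=\alpha'}\mathbf 1_{\gamma=\gamma'}$, so that the value is unchanged. The indices $(\alpha,\gamma)$ lie in row $i$, and $(\alpha',\gamma')$ in row $i'$. The indices $(\alpha,\gamma')$ lie in column $j$, and $(\alpha',\gamma)$ in column $j'$.

Apply Lemma 1 to every pair $\rho$ and expand. There are at most $(2E+1)^{M/2}$ choices of the numbers $s_\rho$. For each choice, one of $\sum_\rho s_\rho$ and $\sum_\rho(2L_\rho-s_\rho)$ is at most $E$. Suppose it is the first. The other case is identical, with columns in place of rows.

Split each $F_{s_\rho}$ into at most $(E+1)^2$ matrices of rank at most $P(s_\rho)$, and expand again. The total number of terms is at most $(2E+1)^{2M}$. In each term, the factor of a pair has the form
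$$\sum_\pi U(\pi,\alpha,\gamma)\,U'(\pi,\alpha',\gamma'),$$
where $\pi$ takes $P(s_\rho)$ values. Regard $\pi$ as the index of a new edge of level $s_\rho$ from row $i$ to row $i'$. Each ordered pair of rows receives $\nu q^2/2$ edges, an even number. To define the array of a row, multiply its old entries by the factors $U,U'$ involving its old indices, and sum over those old indices. By distributivity, the term is the value of this new diagram.

Row $i$ contains $2M/q$ old edge ends. If their total level is $E_i$, then $\sum_iE_i\le2E$, and (4) gives
$$\tau_i^{\rm new}\le\sum_{v\in\text{row }i}\tau_v+4\sqrt{2ME_i/q}.$$
In the norm $(q\sum_i x_i^2)^{1/2}$, the first term has size at most $\tau$ by Cauchy–Schwarz, and the second has size at most $8\sqrt{ME}$. □

**Lemma 3.** *Let $n$ be a sufficiently large power of two. There is a divisor $r$ of $n$, with $\log n\le r<(\log n)^2$, such that every $G_j$ is a sum of $2^{O(\psi(n))}$ products of $r$ factors. Each factor is a linear combination of $2^{O(\psi(n))}$ monomials $X^\alpha Y^\gamma$, with $\alpha\in\{0,\dots,2^n-1\}$ and $\gamma$ rational.*

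**Proof.** Let $g$ be the largest number of the form $2^{2^i}$ with $g^4\le n$, so that $n<g^8$. Put $b=2^{n/g^2}$. Write $a=\sum_{0\le v,i<g}d_{vi}b^{v+gi}$ in base $b$, and set
$$h_v(Z)=\sum_{i<g}d_{vi}Z^i,\qquad h=\sum_{v<g}b^vh_v.$$
Then $a=h(b^g)$. By Lagrange interpolation there are rational numbers $\omega_s$, independent of $a$, with
$$a^2=\sum_{s=0}^{2g-1}\omega_s\,h(s)^2. \tag{5}$$
For $0\le s<2g$ we have $0\le h_v(s)<b(2g)^g\le2^\lambda$, where $\lambda=2n/g^2$.

Form a diagram on the vertices $0,\dots,g-1$ with $\nu=2$. All edges have index set $\{0,\dots,2^\lambda-1\}$ and level $(\lambda+1)^2$, as (1) permits. Denote the indices of the two edges from $v$ to $v'$ by $\iota_{v,v'}$ and $\iota_{v,v'+g}$.

The entry at $v$ is zero unless there is a polynomial $h_v$ of degree less than $g$, with coefficients in $\{0,\dots,b-1\}$, such that $\iota_{v,s}=h_v(s)$ for all $s<2g$. Such a polynomial is unique, and the entry is then
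$$\pm X^{b^vh_v(b^g)}\,Y^{\omega_vz_v^2+\omega_{v+g}z_{v+g}^2},\qquad z_s=\sum_{v'<g}b^{v'}\iota_{v',s}.$$
This depends only on indices at $v$. Bit $j$ of $a$ belongs to a coefficient of exactly one $h_v$. That vertex carries the sign $2a^{[j]}-1$, and the others carry the sign $+$. The nonzero terms of the value correspond bijectively to the integers $0\le a<2^n$, so by (5) the value is $G_j$.

This diagram has bulk $0$ and $M_0=2g^2$ edges. Its total level satisfies $E_0\le18n^2/g^2$, so $\sqrt{M_0E_0}\le6n$. Let $r$ be the last term of $g,g^{1/2},g^{1/4},\dots$ that is at least $\log n$. It is a power of two, it divides $n$, and it is less than $(\log n)^2$.

Apply Lemma 2 repeatedly until $r$ vertices remain. The number of edges is halved each time, so we obtain at most
$$(2E_0+1)^{4M_0}=2^{O(\sqrt n\log n)}$$
diagrams. Each has $M_0\log r/\log g$ edges. By (4), its value is a sum of at most $2^{24n\sqrt{\log r/\log g}}=2^{O(\psi(n))}$ products of $r$ entries.

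The bulk of each final diagram is at most $48n\sum_{i\ge0}2^{-i/2}=O(n)$. Hence every entry has $2^{O(n/\sqrt r)}=2^{O(\psi(n))}$ monomials. Finally, each monomial is a product of monomials from distinct original vertices, so its exponent of $X$ is an integer in $[0,2^n)$. □

### 3.2. Register machines

It is convenient to program an idealized device and then simulate it. A *machine* has finitely many real registers with given initial contents, one of which is the *answer*. In each *round* it reads one input and updates all registers simultaneously by a fixed acyclic circuit. The circuit may contain affine gates, product gates, gates computing $H$, and one *table gate*
$$\theta(x)=\theta_0+\sum_{i=1}^{p-1}(\theta_i-\theta_{i-1})\,H\big(x-i+\tfrac12\big).$$
Thus $\theta(i)=\theta_i$ for $0\le i<p$. The *size* of the machine is its number of registers, gates and wires. A run is *valid* if the table is evaluated only at integers and no $H$-gate is evaluated at $0$.

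The next lemma uses standard simulation arguments, as in [10, 12].

**Lemma 4.** *Let $\sigma$ be curved and have a jump. Consider a machine of depth at most $\Delta$ and size $Z$, with a table of $p$ entries and products of at most $r$ arguments, where $r\ge2$. There is an integer $D\le c\log r$, depending only on $\sigma$ and the circuit, with the following property.*

*For every $k$ there is a $\sigma$-architecture with at most $cp+2^{cr}Z$ weights that simulates $\lfloor k/D\rfloor$ rounds. The input of round $t=0,1,\dots$ is presented at time $Dt$, and all other inputs are $0$. For any table entries and initial contents, and any finite set of input sequences with valid runs, the weights can be chosen so that $y(k)$ is arbitrarily close to the final answer on all these sequences.*

*The constant $c$ depends only on $\sigma$ and $\Delta$. Under the hypotheses of Theorem 2, one can take $D\le c$.*

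**Proof.** Say that $m$ units *imitate* a function $f$ if some sequence of functions $c_0+\sum_{i=1}^mc_i\sigma(a_ix+b_i)$ converges to $f$ locally uniformly away from the discontinuities of $f$.

If $\sigma$ is $C^j$ near $x_0$ and $\sigma^{(j)}(x_0)\ne0$, then
$$\frac1{\varepsilon^j\sigma^{(j)}(x_0)}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(x_0+i\varepsilon x)\longrightarrow x^j\qquad(\varepsilon\to0)$$
locally uniformly. So $j+1$ units imitate $x^j$. This applies to $j=1,2$ when $\sigma$ is curved, and to every $j\geq1$ under the hypotheses of Theorem 2.

Suppose that $\sigma^{(j)}$ jumps at $x_0$, or at infinity. As $\varepsilon\downarrow0$, the function $\sigma^{(j)}(x_0+\varepsilon x)$, or $\sigma^{(j)}(x/\varepsilon)$, converges to a nonconstant affine function of $H(x)$, locally uniformly for $x\neq0$. Fix a compact set avoiding $0$ and a small $\varepsilon$. On the resulting set of arguments, $\sigma^{(j)}$ is a uniform limit of $j$th difference quotients of $\sigma$. Hence $O(1)$ units imitate $H$, and $O(p)$ units imitate the table gate.

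Replace each product gate by a tree of depth $O(\log r)$, using $4xy=(x+y)^2-(x-y)^2$. Under the hypotheses of Theorem 2, use instead the constant-depth formula
$$x_1\cdots x_j=\frac1{2^jj!}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\,(\epsilon_1x_1+\dots+\epsilon_jx_j)^j.$$
Every node now applies an imitated function to an affine form. Insert identity nodes so that the circuit has $D$ layers, wires join consecutive layers only, and the last layer consists of identity nodes holding the new register contents. Arrange also that the table node has a single predecessor and a single successor, both identity nodes.

Connect the last layer and the input to the first layer, and update every node at every time step. Start with the initial contents in the last layer. By induction, layer $i$ at time $Dt+i$ holds its values for round $t$. What a layer holds at other times has no influence on these values. Pass the answer through $k\bmod D$ further identity nodes, so that it arrives at time $k$.

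Finally, represent each node by the affine combination of units that imitates its function, and substitute this combination wherever the node is read. A wire between nodes with $m$ and $m'$ units becomes $mm'$ weights. The table costs $O(p)$ weights, and everything else costs $2^{O(r)}Z$, including offsets and initial states. The initial contents can be represented exactly, because an approximation of the identity has some $c_i\ne0$ with $i\geq1$.

Only finitely many evaluations affect the answers, and validity places all of them at points of continuity. Induction over these evaluations shows that the outputs converge to the answers as the imitations converge. □

### 3.3. Lower bounds

We first record how $G_j$ reads a bit. Estimates of this type appear in [5, Corollary 5.2]; see also [7].

**Lemma 5.** *Let $0<Y\le1/16$ and $X=Y^{-2(a+\eta)}$, where $a\in\{0,\dots,2^n-1\}$ and $0\le\eta\le1/4$. Then $G_j(X,Y)\ne0$ and $H(G_j(X,Y))=a^{[j]}$.*

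**Proof.** For $i\neq0$, the ratio of the absolute values of the terms of index $a+i$ and $a$ is
$$Y^{i^2-2i\eta}\le Y^{|i|/2}\le4^{-|i|}.$$
These ratios sum to at most $2/3$. □

The following device lets a fixed machine change scale by a factor exponential in $n$, in every round and for as long as needed. We call it a *clock*.

**Lemma 6.** *For every $n\geq1$ there is $\beta\in(0,2^{-n-2}]$ with the following property. For any $z>0$, the sequence $z,z^\beta,z^{\beta^2},\dots$ appears in one of $2n+8$ registers, each of which is replaced in every round by a product of at most three of them. Only the initial contents depend on $z$.*

**Proof.** Put $m=n+3$. The function $\beta(2-\beta)^m$ vanishes at $0$. At $\beta=2^{1-m}$ its value is $2(1-2^{-m})^m\ge2(1-m2^{-m})\ge1$. Hence there is $\beta\in(0,2^{-n-2}]$ with
$$\beta(2-\beta)^m=1. \tag{6}$$
Take registers $c_i^+,c_i^-$ for $0\le i\le m$, with updates
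$$c_i^\pm\leftarrow(c_i^\pm)^2\,c_{i+1}^\mp\quad(i<m),\qquad c_m^\pm\leftarrow c_0^\pm.$$
We claim that after $t$ rounds
$$c_i^\pm=z^{\pm(2-\beta)^i\beta^t}.$$
Choose the initial contents so that this holds for $t=0$. For $i<m$, the induction step is the identity $2(2-\beta)^i-(2-\beta)^{i+1}=\beta(2-\beta)^i$. For $i=m$, it is (6). The required sequence appears in $c_0^+$. □

**Lemma 7.** *Let $n$ and $r$ be as in Lemma 3, and let $p=2^\ell$. There is a machine of depth $O(1)$ and size $2^{O(\psi(n))}$, with a table of $p$ entries and products of at most $r$ arguments, that has the following property.*

*For every $T\ge1$ there are initial contents and a set of $pnT$ binary sequences of length $\ell+n+T$ such that any assignment of answers $\pm\frac12$ to these sequences is produced, by valid runs, for some choice of the table entries.*

**Proof.** *Encoding.* Take $\beta$ from Lemma 6 and set
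$$Y_t=16^{-\beta^{\,t-T}}\qquad(0\le t\le T).$$
Then $Y_t\le1/16$ and $Y_{t+1}=Y_t^\beta$. Given $n$-bit integers $a_0,\dots,a_{T-1}$, define
$$X_t=\prod_{s=t}^{T-1}Y_s^{-2a_s}.$$
For $t<T$ we have
$$X_{t+1}=X_tY_t^{2a_t},\qquad X_t=Y_t^{-2(a_t+\eta_t)}, \tag{7}$$
where
$$0\le\eta_t=\sum_{t<s<T}a_s\beta^{s-t}\le(2^n-1)\frac{\beta}{1-\beta}\le\frac14.$$
By Lemma 5, $H(G_j(X_t,Y_t))=a_t^{[j]}$. Each table entry will be the number $X_0$ for its own list $a_0,\dots,a_{T-1}$. The numbers $Y_t$ are the same for all entries.

*Registers.* Fix the representations of $G_0,\dots,G_{n-1}$ from Lemma 3. Let $\mathcal A$ be the set of exponents of $X$ occurring in their factors, enlarged so as to be closed under $\alpha\mapsto\lfloor\alpha/2\rfloor$. For $0\le l<r$ let
$$\mathcal D_l=\{i\,2^{ln/r}:0\le i<2^{n/r}\}.$$
Every $n$-bit integer is uniquely a sum of one element from each $\mathcal D_l$, which we call its $l$th *block*. Let $\Gamma$ consist of the exponents of $Y$ occurring in the factors, together with the numbers $2\alpha\delta$ for $\alpha\in\mathcal A$ and $\delta\in\bigcup_l\mathcal D_l$. Since $n/r\le n/\log n$, both $\mathcal A$ and $\Gamma$ have size $2^{O(\psi(n))}$.

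The machine has the following registers:

- a round counter, an address $v$, and a mask $\mu_0,\dots,\mu_{n-1}$, all initially $0$;
- a register $x_\alpha$ for each $\alpha\in\mathcal A$, initially $1$;
- for each $\gamma\in\Gamma$, a clock with $z=Y_0^\gamma$, whose register $c_0^+$ we denote by $y_\gamma$;
- the answer $o$, initially $-\frac12$.

*Program.* The counter increases by one in every round. The other registers keep their contents unless stated otherwise. We write $u$ for the current input.

Phase 1 lasts $\ell$ rounds and performs $v\leftarrow2v+u$. It reads an address in $\{0,\dots,p-1\}$.

Phase 2 lasts $n$ rounds. It shifts $u$ into the mask and performs
$$x_\alpha\leftarrow x_{\lfloor\alpha/2\rfloor}^2\,\theta(v)^{\alpha\bmod2}.$$
After $i$ of these rounds, $x_\alpha=\theta(v)^\alpha$ for all $\alpha\in\mathcal A$ with $\alpha<2^i$. At the end of the phase, therefore, $x_\alpha=X_0^\alpha$ for all $\alpha\in\mathcal A$, where $X_0$ is the addressed entry.

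Phase 3 consists of all later rounds. We maintain the invariant that, at the start of its round $t=0,\dots,T-1$,
$$x_\alpha=X_t^\alpha\quad(\alpha\in\mathcal A),\qquad y_\gamma=Y_t^\gamma\quad(\gamma\in\Gamma). \tag{8}$$
Every monomial required by Lemma 3 is then a product $x_\alpha y_\gamma$. So the circuit obtains all the values $G_j(X_t,Y_t)$, and hence all the bits $b_j=a_t^{[j]}$, in constant depth.

For $\delta\in\mathcal D_l$, let $I_{l,\delta}$ indicate that the $l$th block of $a_t$ equals $\delta$. It is $H(\frac12-h)$, where $h$ is the number of disagreeing bits within the block, an affine function of the $b_j$. The machine advances all clocks and simultaneously performs
$$x_\alpha\leftarrow x_\alpha\prod_{l<r}\ \sum_{\delta\in\mathcal D_l}I_{l,\delta}\,y_{2\alpha\delta},\qquad o\leftarrow o+u\sum_{j<n}\mu_jb_j.$$
The product over $l$ equals $Y_t^{2\alpha a_t}$. By (7) and Lemma 6, the invariant (8) is preserved.

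*A single circuit.* The indicators $\chi_1,\chi_2,\chi_3$ of the three phases are obtained by comparing the counter with $\ell-\frac12$ and $\ell+n-\frac12$. Each register receives the sum of its three prescribed updates, multiplied by these indicators.

To keep the runs valid, we compute $b_j$ as $H(\chi_3\widetilde G_j+\chi_3-1)$, where $\widetilde G_j$ is the output of the subcircuit for $G_j$. The argument is $-1$ in the first two phases, and is nonzero in the third by Lemma 5. All other $H$-gates receive half-integers, and the table receives an integer. The circuit has constant depth and size $2^{O(\psi(n))}$, and it does not depend on $T$.

*Shattering.* To a triple $(i,j,t)$, with $0\le i<p$, $0\le j<n$ and $0\le t<T$, associate the following binary sequence. In phase 1 it spells the address $i$. In phase 2 it sets the mask to the $j$th unit vector. In phase 3 it has a single $1$, in round $t$. The final answer is $a_t^{[j]}-\frac12$, where $a_t$ belongs to the list encoded in $\theta_i$. These $pnT$ bits can be chosen independently. □

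**Proof of Theorem 1.** Apply Lemma 4 to the machine of Lemma 7. Since $r<(\log n)^2$, the architecture has at most $cp+2^{c_1\psi(n)}$ weights, for constants $c$ and $c_1$.

Let $p=2^\ell$ and $n$ be the largest powers of two for which each of these two terms is at most $w/2$. Then $p=\Theta(w)$ and $\psi(n)=\Theta(\log w)$. It follows that $\log n=\Theta(\log\log w)$, and so
$$n=\Theta\left(\log w\,\sqrt{\frac{\log\log w}{\log\log\log w}}\right).$$
One round takes $D=O(\log r)=O(\log\log\log w)$ steps.

Put $T=\lfloor k/D\rfloor-\ell-n$. We have $D(\ell+n+1)=o((\log w)^2)$, so $T\ge k/(2D)$ for large $w$ and every $k\ge(\log w)^2$. For each labeling, choose the table entries by Lemma 7 and approximate the answers to within $1/4$. The architecture then shatters $pnT$ binary sequences of length $k$. Therefore
$$V_\sigma(w,k)\ge\frac{pnk}{2D}, \tag{9}$$
which is the stated bound. □

**Proof of Theorem 2.** The hypotheses imply that $\sigma$ is curved. The preceding proof applies, and Lemma 4 now gives $D=O(1)$ in (9). □

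## 4. Polynomial networks

### 4.1. Upper bounds

**Proof of Theorem 3** (*Upper bound*). We follow the degree argument of [11], keeping track of the constant. For a fixed input, each coordinate of $x(t)$ is a polynomial in the weights. The largest degree $D_t$ satisfies $D_0\le1$ and $D_{t+1}\le d(D_t+1)$. Since $d\geq2$, this gives $D_t+2\le3d^t$. Hence $y(k)$ has degree at most $3d^k$.

By Warren's theorem [13], in the form given in [6], $s\ge w$ polynomials of degree at most $D$ in $w$ variables have at most $(8eDs/w)^w$ sign patterns. If $s\ge w$ sequences are shattered, then $2^{s/w}\le24e\,d^k\,s/w$. Consequently $s\le w\,(k\log d+O(\log k))$. □

### 4.2. Lower bounds

To match the constant, almost all weights must store data, and every step must use the full degree of $\sigma$. We store the data in a complete bipartite layer, and replace the logistic map of [10, 11] by a Chebyshev polynomial.

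**Proof of Theorem 3** (*Lower bound*). The successive differences of $\sigma$ have degrees $d,d-1,\dots,0$. So the shifts $\sigma(x+i)$, for $0\le i\le d$, span the polynomials of degree at most $d$. A node applying such a polynomial to an affine form is therefore realized exactly, in one step, by $d+1$ units. In particular, a layered circuit of affine gates and binary products is realized exactly, with constant-factor overhead in size and delay, and it accepts new arguments at every step.

*Encoding.* Fix $0<\varepsilon<1$ and an integer $b\ge1$, and put $q=\lfloor b\log d\rfloor$. Let $\phi$ be the polynomial of degree $d$ with $\phi(\cos x)=\cos(dx)$, and let $F$ be its $b$th iterate. There are $d^b$ disjoint open subintervals of $(-1,1)$, each of which $F$ maps onto $(-1,1)$. Name $2^q$ of them by the strings in $\{0,1\}^q$.

By taking successive preimages, for any $T$ strings we find $\theta\in(-1,1)$ such that $\theta,F(\theta),\dots,F^{T-1}(\theta)$ lie in the intervals with these names. For $1\le j\le q$, choose a polynomial $R_j$ that is positive on the named intervals whose $j$th bit is $1$, and negative on the other named intervals. Its roots can be placed at endpoints of the intervals.

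*Storage.* Let $m=\lfloor(1-\varepsilon)\sqrt w\rfloor$. We store $m^2$ numbers $\theta_{ii'}\in(-1,1)$. The first $2\lceil\log m\rceil$ inputs spell a pair $(i,i')$ in binary. A shift register and a circuit of size $O(m\log m)$ turn them into the $i$th and $i'$th unit vectors $f,f'\in\{0,1\}^m$.

Choose $x_0,x_1$ such that $s_0=\sigma(x_0)$ and $s_1=\sigma(x_1)$ differ. By continuity, there are numbers $\zeta_{ll'}$ with
$$\sigma(\zeta_{ll'})=s_0+(s_1-s_0)(1+\theta_{ll'})/2.$$
Use two layers of $m$ single units:
$$v_l=\sigma\big(x_0+(x_1-x_0)f_l\big),\qquad v'_{l'}=\sigma\Big(\sum_l\zeta_{ll'}\,\frac{v_l-s_0}{s_1-s_0}\Big).$$
They require $m^2+O(m)$ weights, and $\theta_{il'}$ is a fixed affine function of $v'_{l'}$. An inner product with a delayed copy of $f'$ gives $\theta=\theta_{ii'}$ at a fixed time of order $\log m$.

A chain of $O(\log m)$ identity nodes, initially containing a single $1$, produces a pulse at exactly that time. Multiply $\theta-1$ by this pulse, starting the nodes of the multiplier at $0$. We obtain a signal $h(t)$ that equals $\theta-1$ at a fixed time $t_1=O(\log m)$, after the address has been read, and is exactly $0$ at all other times.

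*Decoding.* Add a node with
$$z(0)=1,\qquad z(t+1)=\phi\big(z(t)+h(t)\big).$$
Since $\phi(1)=1$, the sum $z+h$ equals $F^t(\theta)$ at time $t_1+bt$.

To ask for bit $j$ of string $t$, let the input be $j+1$ at time $t_1+bt$, and $0$ at all other times after the address. By interpolation in $u$, there is a polynomial $R(u,x)$ with
$$R(0,x)=R(1,x)=0,\qquad R(j+1,x)=R_j(x)\quad(1\le j\le q).$$
A layered circuit of size $O_b(1)$ evaluates $R(u,z+h)$ at every step. Start its nodes at the values they take on the argument $(0,0)$, and add up its outputs in a node started at $0$. The final sum is exactly $R_j(F^t(\theta_{ii'}))$, provided that $t_1+bt\le k-O_b(1)$.

The architecture thus shatters $m^2qT$ sequences, where $T=(k-O(\log w)-O_b(1))/b$. It has $m^2+O(m\log m)+O_b(1)\le w$ weights for large $w$. Hence
$$\liminf\frac{V_\sigma(w,k)}{wk}\ge(1-\varepsilon)^2\,\frac{\lfloor b\log d\rfloor}{b}.$$
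Letting $\varepsilon\to0$ and $b\to\infty$ completes the proof. □

## 5. Final remarks

Our results concern unrestricted real weights, as do those of [11]. The constructions need very high precision, and the gain over $wk\log w$ is purely asymptotic. Several questions remain.

(1) The upper bounds $O(w^2k)$ for piecewise polynomials and $O(w^4k^2)$ for the standard sigmoid are still far from Theorems 1 and 2. Is there a lower bound $w^{1+\delta}k$ for some $\delta>0$? In our proof, the limiting factor is the size of the representation in Lemma 3.

(2) Our decoder needs multiplication, so it does not apply to piecewise-linear activations. For these, does the upper bound $O(wk\log w)$ hold when $k$ is superpolynomial in $w$?

(3) All our lower bounds are linear in $k$. They leave open the question in [11] of whether the standard sigmoid admits an upper bound linear in $k$.
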